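# Incremental and Hierarchical Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider clustering problems in which the data contain $z$ arbitrary outliers and the number of clusters $k$ is not fixed in advance. Without outliers, classical results give one nested sequence of centers, and one hierarchy of partitions, that is a constant factor approximation for every $k$. To our knowledge, no such guarantee was known with outliers. The obstacle is that the right outliers depend on $k$: we show that any fixed set of outliers may need $\Omega(z\log z)$ points. We give a rule, based on heavy paths, that chooses the outliers consistently across all scales. For $k$-center, it yields a hierarchy with nested centers whose $k$-th level has exactly $k$ clusters, discards $2z$ points, and is a $48$-approximation. For $k$-median, $k$-means, and every other monotone symmetric norm, an $O(1/\epsilon)$-approximate hierarchy exists that discards $2(1+\epsilon)z$ points. A constant factor increase in $z$ is necessary, regardless of running time. We also show that when the outliers may be left outside the clusters, a single dendrogram contains a $24$-approximate $k$-center solution for all $k$ and all $z$, with no extra clusters or outliers.

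## 1. Introduction

Center-based clustering summarizes a data set by $k$ representatives, and $k$-center, $k$-median, and $k$-means are its standard objectives. In many learning tasks, $k$ is unknown when the summary is computed. An analyst may inspect the data at several resolutions, or an active learner may label representatives until its budget runs out (Sener and Savarese, 2018). The solutions for different $k$ should then be compatible. *Incremental clustering* asks for an ordering of the points whose first $k$ elements are good centers, for every $k$. *Hierarchical clustering* asks for good partitions into $n,n-1,\dots,1$ clusters, each obtained from the previous one by a single merge.

On clean data, compatibility costs only a constant factor. For $k$-center, the farthest-first ordering of Gonzalez (1985) is an incremental $2$-approximation, and Dasgupta and Long (2005) turned it into an $8$-approximate hierarchy. For $k$-median, Mettu and Plaxton (2003) gave a constant factor ordering and Plaxton (2006) gave a constant factor hierarchy. Chrobak et al. (2008) and Lin et al. (2010) improved the constants and developed a general framework. All these results compare with an optimum that serves every point, so a few remote points can make the guarantee vacuous.

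The usual remedy is to allow $z$ points to be discarded. For a *single* value of $k$, constant factor algorithms are known for $k$-center (Charikar et al., 2001; Chakrabarty et al., 2016) and for $k$-median and $k$-means (Chen, 2008; Krishnaswamy et al., 2018). They do not combine with the framework above. The framework nests a coarse solution into a fine one, and its bound holds only for the points that both solutions keep. The number of discarded points therefore grows with the number of scales.

The known orderings that tolerate outliers use extra centers instead. Concatenating solutions with $1,2,4,\dots$ centers needs up to $4k$ centers to compete with the best $k$ (cf. Chrobak et al., 2008). The randomized greedy sequence of Ding et al. (2023) needs $O(k/\epsilon)$ centers and discards $(1+\epsilon)z$ points. This leaves a basic question: *do the classical incremental and hierarchical guarantees, with exactly $k$ clusters at level $k$, survive the presence of outliers?*

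### 1.1 Our Contributions

We answer this question up to constant factors. Our results have three parts, summarized in Table 1.

**(1) Hierarchies that discard about $2z$ points.** We construct one structure that is both incremental and hierarchical. For $k$-center, it discards $2z$ points and has ratio $48$ (Section 4.2). A variant computes the first $K$ levels in time linear in $n$ (Section 4.3). For any monotone symmetric norm, an $\alpha$-approximation algorithm for a single $k$ yields a hierarchy that discards $2(1+\epsilon)z$ points and has ratio $O(\alpha/\epsilon)$ (Section 5). This gives polynomial time algorithms for $k$-median and $k$-means.

The main step is a combinatorial theorem on nested partitions (Section 3). It is tempting to discard the smallest clusters at each scale, but these choices conflict across scales. We instead rank a cluster by the size of the top of its heavy path. This ranking is consistent across scales, and we prove that it at most doubles the number of discarded points.

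**(2) Lower bounds.** Relaxing $z$ to $(1+\epsilon)z$ is not enough for small $\epsilon$. For any finite ratio and any norm, an ordering may have to discard $3z/2-1$ points, and a sequence of nested partitions may have to discard $5z/4$ points. Removing the outliers once and then running a classical algorithm may require $\Omega(z\log z)$ removals (Section 6). We do not determine the best constant between these lower bounds and $2$.

**(3) One dendrogram for all $k$ and $z$.** The $5z/4$ bound relies on the outliers being placed in some cluster at every level. Suppose instead that a clustering may be any $k$ disjoint nodes of a dendrogram, with the remaining points declared outliers. For $k$-center, we build a dendrogram, knowing neither $k$ nor $z$, that contains a $24$-approximation with at most $k$ clusters and $z$ outliers for every pair $(k,z)$ (Section 4.1).

| Method | Objective | Structure | Clusters | Discarded | Ratio |
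|---|---|---|---|---|---|
| Dasgupta and Long (2005) | $k$-center | hierarchy | $k$ | $z=0$ only | $8$ |
| Plaxton (2006) | $k$-median | hierarchy | $k$ | $z=0$ only | $O(1)$ |
| Concatenation | any norm | ordering | $4k$ | $z$ | $\alpha$ |
| Ding et al. (2023) | $k$-center | ordering | $O(k/\epsilon)$ | $(1+\epsilon)z$ | $2$ |
| Theorem 9 | $k$-center | hierarchy | $k$ | $2z$ | $48$ |
| Theorem 11 | any norm | hierarchy | $k$ | $2(1+\epsilon)z$ | $O(\alpha/\epsilon)$ |
| Theorem 7 | $k$-center | dendrogram, all $z$ | $k$ | $z$ | $24$ |

*Table 1: Guarantees that hold for every $k$, against the optimum with $k$ centers and $z$ outliers. Here $\alpha$ is the ratio available for a single $k$.*

### 1.2 Other Related Works

**The price of nesting.** Arutyunova and Röglin (2025) and Kozma (2026) studied the best possible ratios of hierarchical and incremental clustering without outliers. The word "incremental" is also used when points arrive one at a time and $k$ is fixed (Charikar et al., 2004), which is a different problem.

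**Robust hierarchies.** Chaudhuri and Dasgupta (2010) analyzed a robust form of single linkage for samples from a density. Balcan et al. (2014) gave a noise-tolerant linkage algorithm for data with a good neighborhood property. Our guarantees make no assumption on the data.

**Techniques.** Parent pointers, geometrically spaced scales, and the projection of a coarse solution onto a finer one come from Dasgupta and Long (2005), Plaxton (2006), Chrobak et al. (2008), and Lin et al. (2010). Heavy paths go back to Sleator and Tarjan (1983). Section 4.1 adapts the greedy disk algorithm of Charikar et al. (2001) and its analysis.

## 2. Preliminaries

Let $(X,\mathtt d)$ be a metric space with $n$ points, some of which may coincide, and let $0\le z<n$. Each distance is available in $O(1)$ time. We write $\mathtt{Ball}(C,r)=\{x\in X:\mathtt d(x,C)\le r\}$ for a point or a set $C$. Let $\Phi\ge2$ be an upper bound on the ratio between the largest and smallest positive distances.

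A norm on $\mathbb R^X$ is *symmetric* if it is invariant under permutations of coordinates. It is *monotone* if $0\le a\le b$ implies $\|a\|\le\|b\|$. All norms below have both properties. For a nonnegative vector $a$, let $\|a\|_{-t}$ be its norm after its $\min\{\lfloor t\rfloor,n\}$ largest entries are set to zero. For an integer $t\ge0$, let $\mathbf 1_t$ be a vector with $\min\{t,n\}$ ones and all other entries zero.

**Definition 1 (Clustering with Outliers).** The optimal cost with $k$ centers and $z$ outliers is
$$\mathtt{OPT}(k,z)=\min_{C\subseteq X,\ 1\le|C|\le k}\big\|(\mathtt d(x,C))_{x\in X}\big\|_{-z}.$$

The norms $\ell_\infty$, $\ell_1$, and $\ell_2$ give $k$-center, $k$-median, and the square root of the $k$-means cost.

**Definition 2 (Hierarchy).** A hierarchy is an ordering $c_1,\dots,c_n$ of $X$, with a parent $p(c_j)\in\{c_1,\dots,c_{j-1}\}$ for each $j\ge2$. The *chain* of $x$ is $x,p(x),p(p(x)),\dots,c_1$. Let $\sigma_k(x)$ be its first member in $\{c_1,\dots,c_k\}$. The hierarchy is an *$(\alpha,t)$-approximation* if
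$$\big\|(\mathtt d(x,\sigma_k(x)))_{x\in X}\big\|_{-t}\le\alpha\cdot\mathtt{OPT}(k,z)\qquad\text{for all }1\le k\le n.$$

The map $\sigma_k$ partitions $X$ into exactly $k$ clusters, and passing from $k$ to $k-1$ merges two of them. Also $\mathtt d(x,\{c_1,\dots,c_k\})\le\mathtt d(x,\sigma_k(x))$. So Definition 2 covers both the hierarchical and the incremental problem.

**Definition 3 (Tower).** A tower is a sequence $\mathcal P_0,\dots,\mathcal P_m$ of partitions of $X$ in which $\mathcal P_{i-1}$ refines $\mathcal P_i$. The members of $\mathcal P_i$ are the *cells of level $i$*, and cells of different levels are treated as different objects. The *children* of $v\in\mathcal P_i$ are the cells of $\mathcal P_{i-1}$ that it contains. Each cell $v$ has an *anchor* $o(v)\in X$, not necessarily in $v$. Let $a_i(x)$ be the distance from $x$ to the anchor of its level-$i$ cell, and let $R_i=\max_x a_i(x)$. We require $R_0=0$.

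**Organization.** Section 3 converts any tower into a hierarchy. Sections 4 and 5 build suitable towers for $k$-center and for general norms. Section 6 proves the lower bounds.

## 3. Choosing the Outliers Consistently across Scales

Suppose that $k_i$ cells of level $i$ cover all but $z$ points. We would like to put one center in each of them. However, a large cell may break into tiny children, all of which are outliers one level below. Its center cannot be withdrawn, so it is wasted at the finer level. We therefore look for a selection in which every selected cell has a selected child.

### 3.1 Selection by Heavy Paths

**Theorem 4.** *Suppose that for each level $i$ of a tower, at most $k_i$ cells of $\mathcal P_i$ suffice to cover all but $z$ points. Then Algorithm 1 returns sets $\mathcal G_i\subseteq\mathcal P_i$ such that:*

1. *$|\mathcal G_i|\le k_i$;*
2. *for $i\ge1$, every cell of $\mathcal G_i$ has a child in $\mathcal G_{i-1}$;*
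3. *the cells of $\mathcal G_i$ cover all but at most $2z$ points.*

> **Algorithm 1: Heavy Path Selection**
>
> **Input:** a tower and integers $k_0,\dots,k_m$.
>
> 1. For each cell of level at least $1$, mark one child of maximum size as *heavy*. The links to heavy children split the cells into paths, each ending at level $0$.
> 2. Define the *weight* of a path as the size of its highest cell. Rank the paths $1,2,\dots$ by nondecreasing weight. Every cell $v$ inherits the weight $w(v)$ and the rank of its path.
> 3. Let $\mathcal U_i(h)$ be the set of level-$i$ cells of rank at most $h$. Let $h_i\ge0$ be the least $h$ with $|\mathcal U_i(h)|=\max\{0,|\mathcal P_i|-k_i\}$.
> 4. Set $H_i=\max_{l\le i}h_l$ and $\mathcal G_i=\mathcal P_i\setminus\mathcal U_i(H_i)$.
>
> **Output:** $\mathcal G_0,\dots,\mathcal G_m$.

We always have $|v|\le w(v)$, but a tiny cell can have a large weight. The algorithm may thus keep a tiny cell and discard a much larger one. The next lemma bounds the loss. For a family $\mathcal U$ of disjoint cells, let $\mathrm{size}(\mathcal U)$ be the number of points it covers.

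**Lemma 5.** *Let $\mathcal U=\mathcal U_i(h)$, and let $\mathcal Q\subseteq\mathcal P_i$ be any family with $|\mathcal Q|=|\mathcal U|$. Then $\mathrm{size}(\mathcal U)\le2\,\mathrm{size}(\mathcal Q)$.*

*Proof.* Assume that $\mathcal U$ is nonempty, and let $\tau$ be the largest weight in $\mathcal U$. Every level-$i$ cell of weight less than $\tau$ is in $\mathcal U$, and every cell of $\mathcal U$ has size at most $\tau$. In this proof we consider only levels $i$ and above.

We start with an observation. Let $y\ne v$ be level-$i$ cells such that some cell on the path of $y$ contains $v$. Let $W$ be the lowest such cell, and let $W^-$ be its heavy child, which is on the path of $y$. The whole path of $v$ lies inside another child of $W$. That child is no larger than $W^-$, so
$$|v|\le w(v)\le|W^-|.\tag{1}$$

Each $y\in\mathcal Q\setminus\mathcal U$ has $w(y)\ge\tau$. Let $D(y)$ be the lowest cell on its path that has size at least $\tau$, possibly $y$ itself. Let $v\neq y$ be a level-$i$ cell inside $D(y)$. The cell $W^-$ in (1) is strictly below $D(y)$, so $w(v)<\tau$. Hence
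$$y\text{ is the only level-}i\text{ cell inside }D(y)\text{ that is not in }\mathcal U.\tag{2}$$
Any two cells are nested or disjoint. By (2), the sets $D(y)$ for $y\in\mathcal Q\setminus\mathcal U$ are therefore pairwise disjoint.

We now choose a set $T(y)\subseteq D(y)$ for each such $y$.

**Case (i): $D(y)$ contains a cell of $\mathcal U\setminus\mathcal Q$.** Let $W$ be the lowest cell on the path of $y$ that contains such a cell, and call one such cell $v(y)$. Set $T(y)=W^-$. By (1), $|v(y)|\le|T(y)|$.

**Case (ii): $D(y)$ contains no cell of $\mathcal U\setminus\mathcal Q$.** Set $T(y)=D(y)$. Then $|T(y)|\ge\tau$.

In both cases $T(y)$ contains no cell of $\mathcal U\setminus\mathcal Q$. By (2), it is a union of cells of $\mathcal Q$.

The cells $v(y)$ from Case (i) are distinct, because the sets $D(y)$ are disjoint. Since $|\mathcal Q\setminus\mathcal U|=|\mathcal U\setminus\mathcal Q|$, we can extend $y\mapsto v(y)$ to a bijection from $\mathcal Q\setminus\mathcal U$ to $\mathcal U\setminus\mathcal Q$. In Case (ii) we then have $|v(y)|\le\tau\le|T(y)|$ as well. The sets $T(y)$ are disjoint and covered by $\mathcal Q$, so
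$$\mathrm{size}(\mathcal U\setminus\mathcal Q)=\sum_y|v(y)|\le\sum_y|T(y)|\le\mathrm{size}(\mathcal Q).$$
Adding $\mathrm{size}(\mathcal U\cap\mathcal Q)\le\mathrm{size}(\mathcal Q)$ proves the lemma. ∎

*Proof (of Theorem 4).* Property 1 follows from $H_i\ge h_i$.

A cell of $\mathcal G_i$ has rank greater than $H_i\ge H_{i-1}$. Its heavy child has the same rank and thus belongs to $\mathcal G_{i-1}$. This is property 2.

For property 3, choose $l\le i$ with $H_i=h_l$. Let $v\in\mathcal U_i(H_i)$, and let $u$ be a level-$l$ cell inside $v$. If $u$ is on the path of $v$, then it has the same rank. Otherwise, the highest cell on the path of $u$ is a proper subset of $v$. Then $w(u)<|v|\le w(v)$, so $u$ has a smaller rank. In both cases $u\in\mathcal U_l(h_l)$. Hence
$$\mathrm{size}(\mathcal U_i(H_i))\le\mathrm{size}(\mathcal U_l(h_l)).$$
By hypothesis, some $\max\{0,|\mathcal P_l|-k_l\}$ cells of level $l$ have total size at most $z$. Lemma 5 now bounds the right-hand side by $2z$. ∎

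### 3.2 From Selected Cells to a Hierarchy

Property 2 lets each selected cell inherit a center from one of its children. We also have to attach the discarded points, since a point discarded at one level may be needed at a coarser level.

> **Algorithm 2: Building the Hierarchy**
>
> **Input:** a tower and sets $\mathcal G_i\subseteq\mathcal P_i$ satisfying property 2 of Theorem 4.
>
> 1. For $v\in\mathcal G_0$, let $s(v)$ be any point of $v$.
> 2. For $i=1,\dots,m$ and $v\in\mathcal G_i$, let $s(v)$ be the point nearest to $o(v)$ in $\{s(u):u\in\mathcal G_{i-1},\ u\subseteq v\}$.
> 3. Let $S_i=\{s(v):v\in\mathcal G_i\}$, so that $S_m\subseteq\dots\subseteq S_0$. Order $X$ so that every $S_i$ is a prefix.
> 4. For each $x\ne c_1$, find the least $i$ such that $x\notin S_i$ and $x$ lies in a cell $v\in\mathcal G_i$. Set $p(x)=s(v)$. If there is no such $i$, set $p(x)=c_1$.
>
> **Output:** the ordering and the parents.

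In Step 4 we have $s(v)\in S_i$ and $x\notin S_i$, so every parent precedes its child.

**Lemma 6.** *Suppose that each $\mathcal G_l$ covers all but at most $t$ points, where $t$ is an integer. For every level $i$ and every $k\ge\max\{1,|\mathcal G_i|\}$, the output of Algorithm 2 satisfies:*

1. *if $x\in v\in\mathcal G_i$, then $\sigma_k(x)\in v$;*
2. *$\big\|(\mathtt d(x,\sigma_k(x)))_x\big\|_{-t}\le2\sum_{l=1}^i\big(\|a_l\|+R_l\|\mathbf 1_t\|\big)$.*

*Proof.* Let $v\in\mathcal G_l$, so $v\cap S_l=\{s(v)\}$. For $y\in v\setminus S_l$, the level found in Step 4 is at most $l$, and hence $p(y)\in v$. The chain of any $x\in v$ therefore stays inside $v$ until it reaches $s(v)$. Take $l=i$. Since $S_i\subseteq\{c_1,\dots,c_k\}$, the point $\sigma_k(x)$ occurs on the chain no later than $s(v)$. This proves the first statement.

For $x\in v\in\mathcal G_l$, let $e_l(x)$ be the largest distance from $x$ to a member of its chain, up to and including $s(v)$. Set $e_l(x)=0$ if $\mathcal G_l$ does not cover $x$. The left-hand side of the second statement is at most $\|e_i\|$. Also $e_0=0$, since $R_0=0$.

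Let $l\ge1$, let $x\in v\in\mathcal G_l$, and let $u$ be the child of $v$ that contains $x$.

Suppose that $u\in\mathcal G_{l-1}$. The chain of $x$ reaches $s(u)$, which lies in $S_0,\dots,S_{l-1}$. So either $s(u)=s(v)$ or $p(s(u))=s(v)$. By the choice in Step 2,
$$\mathtt d(x,s(v))\le a_l(x)+\mathtt d(o(v),s(u))\le2a_l(x)+\mathtt d(x,s(u)).$$
Thus $e_l(x)\le e_{l-1}(x)+2a_l(x)$.

Suppose that $u\notin\mathcal G_{l-1}$. The chain stays in $v$ until $s(v)$, so $e_l(x)\le2R_l$. At most $t$ points are of this kind.

Together, the two cases give $\|e_l\|\le\|e_{l-1}\|+2\|a_l\|+2R_l\|\mathbf 1_t\|$. Summing over $l$ completes the proof. ∎

**Time complexity.** Apart from one sort, Algorithms 1 and 2 take $O(n)$ time per level. The total is $O(n(m+\log n))$.

## 4. Algorithms for $k$-Center Clustering with Outliers

In this section the norm is $\ell_\infty$. We first build a tower that is good for all $k$ and $z$, and then apply Section 3 to it.

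### 4.1 One Dendrogram for All $k$ and $z$

Let $r_0=0$, let $r_1$ be the smallest positive distance, and let $r_i=4^{i-1}r_1$. Let $m$ be the least index for which $r_m$ is at least the diameter of $X$. At each scale we run the greedy disk algorithm of Charikar et al. (2001) to exhaustion, removing whole cells of the previous level.

> **Algorithm 3: The Greedy Tower**
>
> **Input:** $(X,\mathtt d)$.
>
> Let $\mathcal P_{-1}$ consist of the singletons. For $i=0,\dots,m$, set $Y=X$ and repeat the following until $Y$ is empty:
>
> 1. Choose $g\in X$ that maximizes $|\mathtt{Ball}(g,r_i)\cap Y|$.
> 2. Let $v$ be the union of the cells of $\mathcal P_{i-1}$ that lie in $Y$ and meet $\mathtt{Ball}(g,3r_i)$.
> 3. Add $v$ to $\mathcal P_i$ with anchor $g$, and remove it from $Y$.
>
> **Output:** $\mathcal P_0,\dots,\mathcal P_m$.

**Theorem 7.** *For every $k\ge1$ and $0\le z<n$, the tower of Algorithm 3 has a level $i$ such that $R_i\le24\,\mathtt{OPT}(k,z)$ and at most $k$ cells of level $i$ cover all but $z$ points.*

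We use the following claim, proved in Appendix A.

**Claim 8.** *For every $C\subseteq X$, the first $|C|$ cells created at level $i$ (or all of them, if there are fewer) contain at least $|\mathtt{Ball}(C,r_i)|$ points.*

*Proof (of Theorem 7).* We have $R_0=0$. Cells of level $i-1$ have diameter at most $2R_{i-1}$, so $R_i\le3r_i+2R_{i-1}$. Since $r_{i-1}\le r_i/4$, induction gives $R_i\le6r_i$.

Let $i$ be the least index with $r_i\ge\mathtt{OPT}(k,z)$. The optimum is either $0$ or at least $r_1$, so $r_i\le4\,\mathtt{OPT}(k,z)$. An optimal set $C$ of centers satisfies $|\mathtt{Ball}(C,r_i)|\ge n-z$, and Claim 8 finishes the proof. ∎

**Time complexity.** We maintain $|\mathtt{Ball}(g,r_i)\cap Y|$ for every $g$. Each choice of $g$, and each removal of a point from $Y$, takes $O(n)$ time. So a level takes $O(n^2)$ time, and the whole tower takes $O(n^2\log\Phi)$ time.

### 4.2 A $(48,2z)$-Approximation

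**Theorem 9.** *For $k$-center with $z$ outliers, a $(48,2z)$-approximate hierarchy can be computed deterministically in $O(n^2\log\Phi)$ time.*

*Proof.* Build the tower of Algorithm 3. Let $k_i$ be the least number of level-$i$ cells that cover all but $z$ points, and run Algorithms 1 and 2.

Given $k$, take the level $i$ from Theorem 7. Then $|\mathcal G_i|\le k_i\le k$, and $\mathcal G_i$ covers all but $2z$ points by Theorem 4. By Lemma 6, each covered point $x$ lies in the same level-$i$ cell as $\sigma_k(x)$. Hence $\mathtt d(x,\sigma_k(x))\le2R_i\le48\,\mathtt{OPT}(k,z)$. ∎

### 4.3 Linear Time Implementation

If only the levels $k\le K$ matter, we can compress the data first. We use the following result of Ding et al. (2023, Section 3.1). For $z\le n/2$ and $\epsilon\in(0,1]$, their randomized greedy algorithm returns a set $E\subseteq X$ of $O(K/\epsilon)$ points in $O(nK/\epsilon)$ time. With probability at least $0.9$, all but $(1+\epsilon)z$ points lie within $2\,\mathtt{OPT}(K,z)$ of $E$.

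**Corollary 10.** *In $O(nK/\epsilon+(K/\epsilon)^2\log\Phi)$ time, one can compute a hierarchy that, with probability at least $0.9$, meets the $(292,(3+\epsilon)z)$ guarantee for all $k\le K$ simultaneously.*

*Proof.* We may assume that $(3+\epsilon)z<n$. Compute $E$, and set aside the $\lfloor(1+\epsilon)z\rfloor$ points farthest from it. Move every other point to its nearest point in $E$, and apply Theorem 9 to the moved points. Coinciding points can be processed as one weighted point, so this takes $O(n+|E|^2\log\Phi)$ time. Finally, append the points set aside to the ordering, with parent $c_1$.

Suppose that $E$ has the stated property. Fix $k\le K$ and put $r=\mathtt{OPT}(k,z)\ge\mathtt{OPT}(K,z)$. Each point moves by at most $2r$. What remains of each optimal cluster then has diameter at most $6r$, so the moved instance has optimum at most $6r$. All but $2z$ of its points are therefore within $288r$ of their assigned centers. Moving a point and its center back adds at most $4r$. ∎

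## 5. Hierarchies for $k$-Median, $k$-Means, and General Norms

Fix a norm and $\epsilon\in(0,1]$, and define
$$q=\lfloor\epsilon z\rfloor+1,\qquad z'=z+q-1\le(1+\epsilon)z,\qquad\kappa=\frac{\|\mathbf 1_{2z+2q}\|}{\|\mathbf 1_q\|}\ge1.$$
Since $q>\epsilon z$, the triangle inequality gives $\kappa\le\lceil(2z+2q)/q\rceil\le5/\epsilon$. For the $\ell_p$ norm, $\kappa\le(2+2/\epsilon)^{1/p}$.

**Theorem 11.** *Suppose that for each $k$ we are given a set $C_k\subseteq X$ of at most $k$ centers with*
$$B_k:=\|(\mathtt d(x,C_k))_x\|_{-z}\le\alpha\,\mathtt{OPT}(k,z).$$
*Then Algorithm 4 returns a $(75\kappa\alpha,\ 2(1+\epsilon)z)$-approximate hierarchy.*

The levels are now indexed by cost. Let $\beta_0=0$, let $\beta_1$ be the smallest positive $B_k$, and let $\beta_i=4^{i-1}\beta_1$. Let $m$ be the least index with $\beta_m\ge\max_kB_k$. Define
$$k_i=\min\{k:B_k\le\beta_i\},\qquad O_i=C_{k_i},\qquad\theta_i=\beta_i/\|\mathbf 1_q\|.$$
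The minimum exists because $B_n=0$. We merge a cell into the solution $O_i$ only if it is close to $O_i$, which limits the effect of remote outliers on coarser levels.

> **Algorithm 4: Hierarchy for a General Norm**
>
> **Input:** $(X,\mathtt d)$, $z$, $\epsilon$, and the solutions $C_1,\dots,C_n$.
>
> 1. Let $\mathcal P_{-1}$ consist of the singletons, each anchored at itself.
> 2. For $i=0,\dots,m$, form $\mathcal P_i$ from $\mathcal P_{i-1}$ as follows.
>    - Assign each cell $u$ with $\mathtt d(o(u),O_i)\le\frac32\theta_i$ to the center of $O_i$ nearest to $o(u)$.
>    - Merge the cells assigned to the same center, and make that center their anchor.
>    - Copy every other cell with its old anchor.
> 3. Run Algorithm 1 with $k_0,\dots,k_m$, and then Algorithm 2.
>
> **Output:** the resulting hierarchy.

**Lemma 12.** *For every level $i$:*

1. *$R_i\le2\theta_i$;*
2. *at most $k_i$ cells of $\mathcal P_i$ suffice to cover all but $z'$ points;*
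3. *$\|a_i\|\le5\kappa\beta_i$.*

*Proof.* Put $a_{-1}=0$ and $\theta_{-1}=\beta_{-1}=0$. Then $\theta_{i-1}\le\theta_i/4$ and $\beta_{i-1}\le\beta_i/4$ for all $i\ge0$. We use induction on $i$.

For the first statement, $a_{i-1}(x)\le2\theta_{i-1}\le\theta_i/2$. The anchor of $x$ moves by at most $\frac32\theta_i$, so $a_i(x)\le2\theta_i$.

For the second, suppose that $z+q$ points were farther than $\theta_i$ from $O_i$. After discarding $z$ points, $q$ of them would remain. This would give $B_{k_i}>\theta_i\|\mathbf 1_q\|=\beta_i$, a contradiction. So all but $z'$ points $x$ satisfy $\mathtt d(x,O_i)\le\theta_i$. The cell $u\in\mathcal P_{i-1}$ of such a point has $\mathtt d(o(u),O_i)\le\frac32\theta_i$, and so it joins one of the at most $k_i$ merged cells.

For the third, let $b(x)=\min\{\mathtt d(x,O_i),\frac32\theta_i\}$. The anchor of $x$ moves by at most
$$\min\{a_{i-1}(x)+\mathtt d(x,O_i),\ \tfrac32\theta_i\}\le a_{i-1}(x)+b(x).$$
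Hence $a_i\le2a_{i-1}+b$. Separating the $z$ points farthest from $O_i$ gives
$$\|b\|\le B_{k_i}+\tfrac32\theta_i\|\mathbf 1_z\|\le\tfrac52\kappa\beta_i.$$
Therefore $\|a_i\|\le10\kappa\beta_{i-1}+\frac52\kappa\beta_i\le5\kappa\beta_i$. ∎

*Proof (of Theorem 11).* By Lemma 12, Theorem 4 applies with $z'$ in place of $z$. So each $\mathcal G_l$ covers all but $t=2z'$ points. Moreover, $R_l\|\mathbf 1_t\|\le2\theta_l\|\mathbf 1_t\|\le2\kappa\beta_l$.

Given $k$, let $i$ be the least index with $\beta_i\ge B_k$. Then $\beta_i\le4B_k$ and $|\mathcal G_i|\le k_i\le k$. Lemma 6 yields
$$\big\|(\mathtt d(x,\sigma_k(x)))_x\big\|_{-2z'}\le14\kappa\sum_{l=1}^i\beta_l\le\frac{56}{3}\kappa\beta_i\le75\kappa\alpha\,\mathtt{OPT}(k,z).\qquad∎$$

**Remark 13.** Taking $\alpha=1$ shows that an $(O(1/\epsilon),2(1+\epsilon)z)$-approximate hierarchy exists for every norm. For $k$-median and $k$-means, Krishnaswamy et al. (2018) compute constant factor solutions with at most $k$ centers and $z$ outliers in polynomial time. For these norms $m=O(\log(n\Phi))$, so Algorithm 4 also runs in polynomial time. The ratio is $O(1/\epsilon)$ for $k$-median. It is $O(1/\epsilon)$ for the squared $k$-means cost as well, because $\kappa^2\le2+2/\epsilon$ for $\ell_2$.

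## 6. Lower Bounds on the Number of Discarded Points

The following bounds do not restrict the running time. The first needs only nested centers. The second needs only nested partitions, whose centers may be chosen afresh at each level. The third needs no nesting at all.

**Theorem 14.** *Let $z=4^h$ with $h\ge3$. For every $\alpha\ge1$ and each statement below, there is an instance on which the statement holds for every norm.*

1. *If an ordering satisfies $\|(\mathtt d(x,\{c_1,\dots,c_k\}))_x\|_{-t}\le\alpha\,\mathtt{OPT}(k,z)$ for all $k$, then $t\ge3z/2-1$.*
2. *Let $\mathcal H_1,\dots,\mathcal H_n$ be nested partitions of $X$, where $\mathcal H_k$ has $k$ clusters and each cluster is served by one center. If every $\mathcal H_k$ costs at most $\alpha\,\mathtt{OPT}(k,z)$ after discarding $t$ points, then $t\ge5z/4$.*
3. *If $Z\subseteq X$ is such that, for all $k$, some $k$ centers serve all of $X\setminus Z$ at cost at most $\alpha\,\mathtt{OPT}(k,z)$, then $|Z|\ge\frac23z\log_4z$.*

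*Proof.* Scale the norm so that $\|\mathbf 1_1\|=1$. Then $\|a\|_\infty\le\|a\|\le n\|a\|_\infty$ for $a\ge0$. Each construction uses a number $L>2\alpha n$. A point is *kept* if it is not discarded.

**Statement 1.** Take a group $D$ of $z$ points at pairwise distance $1$, and two groups $A_1,A_2$ of $z/2$ coinciding points each. Points in different groups are at distance $L$. Then $\mathtt{OPT}(1,z)\le n$ and $\mathtt{OPT}(2,z)=0$.

For $k=1$, all kept points must lie in the group of $c_1$. So if $c_1\notin D$, then $t\ge3z/2$. For $k=2$, every kept point must coincide with a center. So if $c_1\in D$, at most $1+z/2$ of the $2z$ points are kept, and $t\ge3z/2-1$.

**Statement 2.** Use $D,A_1,A_2$ as above. Add groups $F,G,G'$ of $z$, $2z$, and $2z$ coinciding points. Arrange the six groups into three blocks:
$$G\cup A_1\cup A_2,\qquad G'\cup D,\qquad F.$$
Different groups in one block are at distance $L$, and different blocks are at distance $L^2$. Discarding $F$, $A_1\cup A_2$, and $D$, respectively, shows that
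$$\mathtt{OPT}(2,z)\le nL,\qquad\mathtt{OPT}(4,z)\le n,\qquad\mathtt{OPT}(5,z)=0.$$
Thus the kept points of a cluster lie in one block for $\mathcal H_2$, lie in one group for $\mathcal H_4$, and coincide for $\mathcal H_5$. Suppose that $t<5z/4$.

The partition $\mathcal H_5$ keeps at most five points of $D$. It cannot also discard a whole other group, because $z-5+z/2\ge5z/4$. So each of the five groups $\Gamma\ne D$ is kept by its own cluster $P_\Gamma$, and $D$ is discarded entirely. Hence fewer than $z/4$ points of $\Gamma$ lie outside $P_\Gamma$.

The partition $\mathcal H_4$ discards at least two whole groups, and these can only be $A_1$ and $A_2$. So its four clusters keep $G,G',F,D$, one group each, and each of these groups loses fewer than $z/4$ points. Every cluster of $\mathcal H_4$ is a union of clusters of $\mathcal H_5$. For $\Gamma\in\{G,G',F\}$, the cluster that keeps $\Gamma$ has more than $3z/4$ points of $\Gamma$, so it contains $P_\Gamma$. The cluster $P$ that keeps $D$ must then contain $P_{A_1}$ or $P_{A_2}$. So $P$ has more than $3z/4$ points of $D$ and more than $z/4$ points of $A_1\cup A_2$.

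The partition $\mathcal H_2$ cannot discard all of $G$ or all of $G'$, so it discards all of $F$. The set $P$ lies in one cluster of $\mathcal H_2$ and has more than $z/4$ points in each of two blocks. So more than $z/4$ further points are discarded. This contradicts $t<5z/4$.

**Statement 3.** Take a star metric with one point at the hub. For $l=1,\dots,h$, group $l$ consists of $4^l$ leaves at distance $L^{-l}$ from the hub, each holding $z/4^l$ coinciding points. Let $k_l=(4^l-1)/3$. This is the number of leaves in groups $1,\dots,l-1$, plus one for the hub. Placing centers at these locations and discarding group $l$ gives $\mathtt{OPT}(k_l,z)\le nL^{-l-1}$.

The leaves of group $l$ are at pairwise distance $2L^{-l}$. Within the permitted cost, a center can serve at most one of them. So at least $4^l-k_l\ge\frac23\cdot4^l$ of these leaves lie entirely in $Z$. Thus $Z$ contains at least $2z/3$ points from each of the $h$ groups. ∎

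## 7. Future Work

For orderings, the least factor by which $z$ must grow lies between $3/2$ and $2$. For nested partitions, it lies between $5/4$ and $2$. Any improvement of the factor $2$ in Theorem 4 would carry over to all norms. We also do not know whether Theorem 7 extends to $k$-median or $k$-means, that is, whether one dendrogram can serve all $k$ and $z$ for these objectives. Finally, we have not optimized our ratios, and it would be useful to know how close they can come to those known for $z=0$.

## Appendix A. Proof of Claim 8

Write $r=r_i$. We prove the following by induction on $|C|$: from any state $Y$ of the loop, the next $|C|$ cells contain at least $|\mathtt{Ball}(C,r)\cap Y|$ points. This is clear if $C$ or $Y$ is empty.

Otherwise, let $g$ and $v$ be the next anchor and cell. Put $A=\mathtt{Ball}(g,r)\cap Y$ and $Y'=Y\setminus v$. Note that $A\subseteq\mathtt{Ball}(g,3r)\cap Y\subseteq v$. By the induction hypothesis for $Y'$, it suffices to find $c\in C$ with
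$$|\mathtt{Ball}(C,r)\cap Y|\le|v|+|\mathtt{Ball}(C\setminus\{c\},r)\cap Y'|.\tag{3}$$

Suppose that $\mathtt{Ball}(c,r)$ meets $A$ for some $c\in C$. Then $\mathtt{Ball}(c,r)\subseteq\mathtt{Ball}(g,3r)$, so this ball contains no point of $Y'$. Inequality (3) follows.

Otherwise, $\mathtt{Ball}(C,r)$ is disjoint from $A$, so it contains at most $|v|-|A|$ points of $v$. Take any $c\in C$. By the choice of $g$, the ball $\mathtt{Ball}(c,r)$ contains at most $|A|$ points of $Y'$. Adding these two bounds gives (3). ∎
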